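# How Far Must Adaptive Smoothing Look? The Locality of the Accuracy-Robustness Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive smoothing and many other defenses label an input by examining an accurate base classifier near that input. We determine how far such a method must look. For $\ell_\infty$ attacks of radius $\epsilon$ in dimension $d$, the answer is $\Theta(\epsilon\sqrt d)$. Below this scale, no rule can be guaranteed to beat a coin toss between a standard model and a robust model, even with separated classes, unlimited computation, and exact knowledge of the input distribution. Above it, smoothing over local experts turns any accurate classifier into an accurate and robust one on separated data. For arbitrary binary tasks, the smallest excess adversarial risk attainable by looking to distance $\rho$ is $\Theta(\min\{1,\epsilon\sqrt d/\rho\})$. We also prove polynomial lower bounds for $\ell_p$ attacks with $p>2$, and super-polylogarithmic ones for $1\le p\le2$.

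## 1 INTRODUCTION

Adversarial training [Madry et al., 2018] and randomized smoothing [Cohen et al., 2019] protect classifiers against small perturbations, usually at a cost in clean accuracy. This cost is unavoidable on some distributions [Tsipras et al., 2019]. When the classes are separated, however, a classifier that is both accurate and robust exists [Yang et al., 2020b].

One line of work tries to reach such a classifier by correcting a standard model at test time. Locally biased smoothing [Anderson and Sojoudi, 2022] adjusts the model's output according to its gradient. Local adaptive smoothing [Bai et al., 2022, 2024] trains a policy that decides, input by input, how much to trust a standard model and how much to trust a robust one. Bai et al. [2022, Theorem 3] prove that on separated data some policy inherits the strengths of both. Their proof defines that policy using the true label, whereas the implemented policy sees only how the base models behave near the input.

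We ask whether information from near the input can suffice. For clean accuracy it can, since the Bayes decision at a point depends only on the label probabilities at that point. For robustness at radius $\epsilon$, one might expect a neighborhood of radius a few times $\epsilon$ to be enough. We show that it must be larger by a factor of order $\sqrt d$.

Section 3 proves that every rule with a smaller field of view suffers the full trade-off on some separated task. Section 4 gives a smoothing procedure that matches this bound, and determines the price of locality at every radius. Section 5 treats Euclidean and $\ell_1$ attacks.

## 2 BACKGROUND

### 2.1 NOTATIONS

Fix $p\in[1,\infty]$ and $\epsilon>0$, and let $B(x,r)$ be the closed $\ell_p$ ball. A *task* is a distribution $\mathcal D$ of pairs $(X,Y)\in\mathbb R^d\times[c]$, with input marginal $\mu$. Tasks have finite support, as digital data do, while attacks range over real vectors. Binary labels are written $\pm1$. The clean, adversarial, and combined risks of a classifier $f$ are

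$$R_0(f)=\mathbb P[f(X)\ne Y],\qquad R_\epsilon(f)=\mathbb P[\exists z\in B(X,\epsilon):f(z)\ne Y],$$

$$R^\lambda(f)=(1-\lambda)R_0(f)+\lambda R_\epsilon(f),\qquad \lambda\in[0,1].$$

The minimum of $R^\lambda$ over all classifiers is $R^\lambda_\star$. A task is *separated* if the $\epsilon$-balls around differently labeled data are disjoint, in which case $R^\lambda_\star=0$.

We write $g$ for the standard model and $h$ for the robust model. Their predicted labels are $\hat g$ and $\hat h$, and their risks are those of these predictions. A scalar model predicts $+1$ where it is nonnegative and $-1$ elsewhere. Total variation distance is denoted by $\mathrm{TV}$.

### 2.2 ADAPTIVE SMOOTHING AND LOCAL RULES

Bai et al. [2022] mix the outputs of $g$ and $h$ with weights determined by their gradients and by a policy $\alpha(z)\in[0,\infty]$. The value $0$ selects $g$, and $\infty$ selects $h$. We consider a much larger family.

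**Definition.** A *$\rho$-local rule* is any map $\mathcal A$ that produces a classifier of the form

$$f(z)=\mathcal A\big(z,\ g|_{B(z,\rho)};\ \mu,h,\omega\big),$$

where $\omega$ is a random seed. A rule with *training budget* $T$ may also use $T$ observations, chosen adaptively before the test input arrives. Each observation is a labeled sample or the restriction of $g$ to a ball of radius $\rho$. The budget is zero unless stated. Expectations of risks are over the seed and the training observations.

A local rule knows $\mu$ and $h$ everywhere and has unlimited computation. Within its ball it may differentiate $g$, attack it, smooth it with any kernel, or run any detector on it.

### 2.3 RELATED BOUNDS AND CONSTRUCTIONS

Classifier-independent smoothing certificates for $\ell_\infty$ require noise of order $\epsilon\sqrt d$ per coordinate [Blum et al., 2020, Kumar et al., 2020, Yang et al., 2020a]. Those results concern one way of using and certifying the base model. Ours concern the actual robustness of arbitrary local rules. Croce et al. [2022] observed empirically that adaptive test-time defenses gain little over static ones.

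Optimal robust classification is a vertex cover problem, dual to optimal transport [Feige et al., 2015, Bhagoji et al., 2019], and Feige et al. solve it approximately with local computation algorithms. The closest lower bound is that of Kuhn et al. [2016]: approximating vertex cover on $N$ vertices requires views of radius $\Omega(\sqrt{\log N/\log\log N})$. See Davies-Peck [2026] for recent upper bounds. We borrow their principle of making a large set and a small set look locally alike. Placing their graphs in $\ell_\infty^d$ by the Fréchet embedding gives a radius of only $\epsilon\sqrt{\log d/\log\log d}$. Our construction is different and gives $\epsilon\sqrt d$.

The closest positive result is that of Głuch and Urbanke [2020]. For $\ell_2$ attacks they take majority votes of $g$ in random cells of diameter of order $\epsilon d$, and their bound depends on class separation at that scale. Our procedure looks to distance $O(\epsilon\sqrt d)$ and competes with the optimum at radius $\epsilon$ itself.

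## 3 LOCAL POLICIES CANNOT GUARANTEE A BETTER TRADE-OFF

Suppose that $g$ is nearly perfect on clean data, and that $h$ has clean and adversarial risk $\beta$. Using $h$ with probability $t$, and $g$ otherwise, gives clean error about $t\beta$ and robust accuracy at least $t(1-\beta)$. In the worst case, no local rule improves on this line.

**Theorem 1.** *Let $p\in(2,\infty]$ and $\delta\in(0,1)$, let $\beta\in(0,\frac12]$ be rational, and suppose that*

$$\epsilon\le\rho\le10^{-8}\,\delta^5\,\epsilon\,d^{1/2-1/p}.\tag{1}$$

*For every $\rho$-local rule with a finite training budget, there are a separated binary task and base models with $R_0(g)\le\delta$ and $R_0(h)=R_\epsilon(h)=\beta$ such that*

$$1-\mathbb E R_\epsilon(f)\ \le\ \frac{1-\beta}{\beta}\,\mathbb E R_0(f)+\delta.\tag{2}$$

The proof is given in Appendix A.2. Inequality (2) has the form found by Tsipras et al. [2019] for overlapping classes. Here the classes can be placed arbitrarily far apart, and the trade-off comes entirely from locality. The attack in the proof does not depend on the rule, so hiding the policy or its seed does not help.

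### 3.1 THE HARD BASE CLASSIFIER

Let $\delta\in(0,1)$, and let $n,k,q$ be positive integers with

$$\sqrt n\ge96/\delta,\qquad q\sqrt n\ge10^6\delta^{-5}k.\tag{3}$$

Here $n$ is the dimension, $k$ is the viewing radius, and $q$ is the number of unit attack steps. Theorem 1 uses $q=1$. Set

$$m=\lfloor\delta q\sqrt n/48\rfloor,\qquad\theta=\frac q{2m},\qquad\Omega=\{0,\dots,2m-1\}^n.$$

Let $\varphi$ be the triangular wave of period $2m$ with $\varphi(t)=1-2|t|/m$ for $|t|\le m$. Over the integers in one period it has mean zero and mean square $v\in[\frac13,1]$. Put $w=n\theta v$.

Draw $U$ uniformly from $\Omega$ and, independently, $\xi$ uniformly from $[-w/4,w/4]$. For a sign $b\in\{\pm1\}$, define

$$u(x)=\sum_{i=1}^n\varphi(x_i+U_i),\qquad g(x)=b\cos\frac{\pi(u(x)+\xi)}{w}.\tag{4}$$

The *view* at $z$ consists of $z$ and the restriction of $g$ to $z+[-k,k]^n$.

The prediction of $g$ alternates across stripes of the function $u$. Almost all of the grid lies in the central stripe, where the prediction is $b$. A local observer sees the increments of each triangular wave, but these reveal little about its height unless a corner is in view. The observer therefore cannot tell which stripe is the central one.

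**Lemma 2.** *There are random points $X=Z^0,Z^1,\dots,Z^q=Z$ in $\Omega$, generated from $U$ and independent randomness, with $\|Z^j-Z^{j-1}\|_\infty\le1$ and the following properties.*

*(a) Given $(U,\xi,b)$, the point $X$ is uniform on $\Omega$. The event $G=\{|u(X)|<w/4\}$ has probability at least $1-\delta^2/4$, and it implies $\hat g(X)=b$.*

*(b) Given $(U,\xi,b)$, every $S\subseteq\Omega$ and every $j$ satisfy $\mathbb P[Z^j\in S,\ G]\le M\,\mathbb P[X\in S]$, where $M=\exp(5(48/\delta)^2)$.*

*(c) With $U$ and $\xi$ random, the view at $Z$ under sign $b$ is within total variation $\delta$ of the view at $X$ under sign $-b$.*

Lemma 2 is proved in Appendix A.1. Part (c) says that an attacked input from one class looks like a clean input from the other. The proof also shows that this remains true for a policy that reads the hidden features of a suitable implementation of $g$.

### 3.2 CONSEQUENCE FOR LOCAL LEARNING

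The barrier persists when the rule sees the true labels throughout its ball.

**Corollary 3.** *Under (1), for every $\rho$-local rule there is a task with $Y=\hat g(X)$ on which some classifier has $R_\epsilon\le\delta$, while the rule's expected clean and robust accuracies sum to at most $1+3\delta$.*

Indeed, apply Theorem 1 with $\beta=\frac12$ and relabel the data by $\hat g$. This changes every risk by at most $\delta$ and leaves the rule's output unchanged.

The corollary covers every learner whose prediction at $z$ uses only the training points in $B(z,\rho)$, at any sample size. Such a learner is a local rule that generates the training inputs from its seed and reads their labels from $g$. Local methods can be robustly consistent on exactly separated data [Bhattacharjee and Chaudhuri, 2020]. In high dimension, an arbitrarily small fraction of violations can destroy their robustness.

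## 4 SMOOTHING OVER LOCAL EXPERTS

We now construct a rule that succeeds at the matching radius. In this section $g(x)$ is a probability vector. Let $\mathcal D_g$ be the task with $X\sim\mu$ and $Y\sim g(X)$, and put $\Delta=\mathrm{TV}(\mathcal D,\mathcal D_g)$. If $g$ gives the true label probabilities, then $\Delta=0$. If $g$ is one-hot, then $\Delta=R_0(g)$.

Let $s=\rho/(2d^{1/p})$, and define the probability density

$$\psi(t)=\prod_{i=1}^d\frac1s\cos^2\Big(\frac{\pi t_i}{2s}\Big)\,\mathbb I(|t_i|<s).$$

For each anchor $a\in\mathbb R^d$, let the *expert* $f_a$ minimize

$$L_a(f)=\mathbb E_{\mathcal D_g}\big[\psi(a-X)\,\ell^\lambda(f;X,Y)\big]$$

over all classifiers, where $\ell^\lambda$ is the pointwise loss whose mean is $R^\lambda$. The smoothed scores are

$$F_y(z)=\int\psi(a-z)\,\mathbb I\big(f_a(z)=y\big)\,da.\tag{5}$$

The noise selects an expert, and that expert is evaluated at the input itself. Computing (5) requires $g$ and $\mu$ only on $B(z,\rho)$, and it uses no true labels. The density $\psi$ comes from work on periodic foams [Kindler et al., 2008, Alon and Klartag, 2009]. Averaging locally optimal solutions is a technique from distributed linear programming [Kuhn et al., 2016].

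**Theorem 4.** *Let $\tau=\min\{1,\ \pi\epsilon\,d^{\max\{1/2,1/p\}}/\rho\}$. For every task and every $\lambda\in[0,1]$, the following hold.*

*(a) For two classes, thresholding $F_{+1}$ at a uniformly random level gives*

$$\mathbb E R^\lambda(f)\le R^\lambda_\star+\lambda\tau+2\Delta.$$

*(b) For any number of classes, if $\tau\le\frac14$, then $f(z)\in\arg\max_yF_y(z)$ satisfies*

$$R^\lambda(f)\le4R^\lambda_\star+5\Delta.$$

The proof is in Appendix A.3. For a separated task with $p=\infty$, take $\lambda=1$, a one-hot $g$, and $\rho=4\pi\epsilon\sqrt d$. Then

$$R_0(f)\le R_\epsilon(f)\le5R_0(g).$$

This also yields an adaptive smoothing policy that does not use the true label. Set $\alpha(z)=0$ when $\hat g(z)=f(z)$, and $\alpha(z)=\infty$ otherwise. The mixture is correct whenever $g$ and $f$ both are, and it always outputs either $f(z)$ or $\hat h(z)$. Its clean risk is therefore at most $6R_0(g)$, and its adversarial risk is at most $R_\epsilon(h)+5R_0(g)$.

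### 4.1 THE PRICE OF LOCALITY

The term $\lambda\tau$ is optimal up to a constant, even for a perfect base model. Define

$$\mathcal E^\lambda(d,\rho)=\inf_{\mathcal A}\ \sup_{\mathcal D,g}\ \big(\mathbb E R^\lambda(f)-R^\lambda_\star\big).$$

The infimum is over $\rho$-local rules. The supremum is over binary tasks and models $g$ that equal the true label probabilities on the support of $\mu$.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for $p=\infty$, $d\ge10^6$, $\rho\ge\epsilon$, and $\lambda\in[0,1]$,*

$$c_0\,\lambda\min\Big\{1,\frac{\epsilon\sqrt d}\rho\Big\}\ \le\ \mathcal E^\lambda(d,\rho)\ \le\ \pi\lambda\min\Big\{1,\frac{\epsilon\sqrt d}\rho\Big\}.$$

Theorem 5 is proved in Appendix A.4. The lower bound holds with $\mu$ uniform on a single grid.

## 5 EUCLIDEAN AND $\ell_1$ ATTACKS

Condition (1) cannot hold for $p\le2$. In these norms, the budget for moving every coordinate by one step also lets an observer explore an entire period of one wave. To prevent this, we encode the grid using the Reed–Muller Cayley graph behind the short code of Barak et al. [2012]. In the encoding, one step in all coordinates is short, while many steps in one coordinate are long.

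**Theorem 6.** *There is an absolute constant $c_1>0$ such that, for every $p\in[1,2]$, Theorem 1 holds with (1) replaced by*

$$\epsilon\le\rho\le c_1\,\delta\,\epsilon\,\exp\big(c_1\sqrt{\log d}\big).$$

The proof is in Appendix A.5. Together with Theorem 1, it shows that a viewing radius of $\epsilon\,\mathrm{polylog}(d)$ is insufficient for every fixed $p\in[1,\infty]$.

## 6 CONCLUSIONS

For $\ell_\infty$ attacks, a viewing radius of order $\epsilon\sqrt d$ is necessary and sufficient for turning an arbitrary accurate model into a robust one on separated data. Class separation and clean accuracy therefore cannot by themselves justify a policy with a smaller field of view. Its success must rest on further properties of the base models, such as the confidence behavior identified by Bai et al. [2024].

The results have limits. The lower bounds are worst-case, and their constants are too small to be informative at the dimensions of common benchmarks. They do not cover methods that inspect the weights of $g$. The procedure in Section 4 is not claimed to be efficient. For finite $p$, a gap remains between our upper and lower bounds.

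## A PROOFS

### A.1 PROOF OF LEMMA 2

Write $A=\theta\sqrt n$. By (3), $\delta q\sqrt n/96\le m\le\delta q\sqrt n/48$. Consequently,

$$\frac{24}\delta\le A\le\frac{48}\delta,\qquad\theta\le\frac12,\qquad\frac km\le10^{-4}\delta^4,\qquad w\ge\frac{A\sqrt n}3\ge\frac{8\sqrt n}\delta.\tag{6}$$

**The path.** Given $U$, define for $t\in[0,\theta]$ the product distribution

$$\mu_t(z)=\prod_{i=1}^n\frac{1+t\varphi(z_i+U_i)}{2m},\qquad z\in\Omega.$$

Fix a coordinate, and let $H_t$ be its distribution function. Any partial sum of $\varphi$ within one period has absolute value at most $m$, so $|H_t(j)-H_{t'}(j)|\le|t-t'|/2$. Each atom has mass at least $1/(4m)$. Hence, if $|t-t'|\le1/(2m)$, then $H_t(j)\le H_{t'}(j+1)$ for every integer $j$, and likewise with $t$ and $t'$ exchanged. Corresponding quantiles therefore differ by at most one.

Draw one uniform variable per coordinate, independently, and let $Z^j$ be the resulting vector of quantiles of $\mu_{j/(2m)}$. Consecutive points are at $\ell_\infty$ distance at most one. Moreover, $X\sim\mu_0$ is uniform and $Z\sim\mu_\theta$.

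**Part (a).** The variable $u(X)$ has mean zero and variance at most $n$. Chebyshev's inequality gives $\mathbb P[G^c]\le16n/w^2\le\delta^2/4$. On $G$ we have $|u(X)+\xi|<w/2$, so the cosine in (4) is positive.

**Part (b).** Each step changes $u$ by at most $2n/m$. On $G$, therefore,

$$u(Z^j)\le w/4+2nq/m\le5n\theta.$$

At any $z$ with $u(z)\le5n\theta$, we have $\mu_t(z)/\mu_0(z)\le e^{tu(z)}\le e^{5A^2}\le M$. Summing over such $z\in S$ proves the claim.

**Part (c).** The view at $z$ is determined by $z$, the increments

$$I_i(z)=\big(\varphi(z_i+U_i+t)-\varphi(z_i+U_i)\big)_{|t|\le k},\qquad i\in[n],$$

and the phase

$$\Theta(z)=u(z)+\xi+\tfrac{1-b}2w\pmod{2w}.$$

We compare these three components.

*Location.* Put $J_i=Z_i+U_i\bmod2m$. Since $U_i$ is uniform,

$$\mathbb P[Z_i=z,\ J_i=j]=\frac1{2m}\cdot\frac{1+\theta\varphi(j)}{2m},$$

independently across coordinates. Thus $Z$ is uniform and independent of $(J,\xi)$, which determines the increments and the phase. The same holds for $X$, with $\theta$ replaced by zero. The location contributes nothing to the total variation.

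*Phase.* Let $\Theta_0=\xi+\frac{1+b}2w$. Modulo $2w$, the phase at $Z$ under sign $b$ is $\Theta_0+u(Z)-w$, and the phase at $X$ under sign $-b$ is $\Theta_0+u(X)$. Since $\mathbb Eu(Z)=n\theta v=w$, both $u(Z)-w$ and $u(X)$ have mean zero and variance at most $n$.

Translating $\xi$ by $t$ changes its law by at most $2|t|/w$ in total variation. Conditioning on the point and on $U$, we may therefore replace either phase by $\Theta_0$ at an average cost of at most $2\sqrt n/w$. The two replacements together cost at most $\delta/2$. Afterwards the phase has the same law in both experiments and is independent of the other components.

*Increments.* Partition $\mathbb Z_{2m}$ into the intervals $\{k,\dots,m-k\}$ and $\{m+k,\dots,2m-k\}$, together with $4k-2$ singletons. The increments $I_i$ depend only on the part containing $J_i$. By symmetry, $\varphi$ sums to zero on each interval, so each interval has the same probability in both experiments. The $\chi^2$ divergence of the tilted law of the part from its untilted law is thus at most

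$$\frac{4k-2}{2m}\,\theta^2\le\frac{2k\theta^2}m.$$

Relative entropy is at most $\chi^2$ and adds over coordinates. By Pinsker's inequality and (6), the two laws of $(I_1,\dots,I_n)$ are within total variation $A\sqrt{k/m}\le\delta/2$. Adding the cost of the phase proves (c). $\square$

*Remark.* One can implement (4) as $g=\cos(\pi\sum_i\nu_i/w)$ with hidden features $\nu_i(x)=\varphi(x_i+U_i)+\zeta_i\bmod2w$. Choose the offsets $\zeta_i$ uniformly subject to $\sum_i\zeta_i=\xi+\frac{1-b}2w\bmod2w$. The features at $z$ are then uniform subject to having sum $\Theta(z)$, and their variation around $z$ is given by the increments. Part (c) therefore also holds when these features are included in the view.

### A.2 PROOF OF THEOREM 1

**One cell.** Apply Lemma 2 with $\delta/2$ in place of $\delta$, and with $n=d$, $q=1$, and $k=\lceil\rho d^{1/p}/\epsilon\rceil$. Condition (1) implies (3). Set $g$ to zero outside $[-k,2m-1+k]^d$, and scale space by $\epsilon d^{-1/p}$. We obtain a finite set, called a *cell*, and a random model that vanishes outside a fixed bounded region. They have three properties.

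1. For $X$ uniform on the cell, $\mathbb P[\hat g(X)\ne b]\le\delta$, whatever the values of $(U,\xi,b)$.
2. The attacked point satisfies $\|Z-X\|_p\le\epsilon$.
3. The pair $(Z,g|_{B(Z,\rho)})$ under sign $b$ is within total variation $\delta/2$ of $(X,g|_{B(X,\rho)})$ under sign $-b$.

The rest of the proof uses only these properties.

**The task.** Let $T$ be the training budget. Choose a positive integer $N\ge2T/(\beta\delta)$ such that $\beta N$ is an integer. Place $N$ translates of the cell so far apart that no ball of radius $2\rho$ meets two of their regions. Let $\mu$ be uniform on the union of the cells. Fix $h$ to be a constant sign $h_C$ on the $\epsilon$-neighborhood of each cell $C$.

Choose a uniformly random set $W$ of $\beta N$ cells. Label every point of $C$ by $b_C=-h_C$ if $C\in W$, and by $b_C=h_C$ otherwise. On the region of $C$, define $g$ using sign $b_C$ and an independent copy of $(U,\xi)$. Every resulting task is separated and has $R_0(g)\le\delta$ and $R_0(h)=R_\epsilon(h)=\beta$. Neither $\mu$ nor $h$ depends on the random choices.

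**The trade-off.** Each training observation concerns at most one cell. Condition on the seed, the training record, and all hidden variables of the observed cells. The remaining cells still have independent copies of $(U,\xi)$, and those in $W$ form a uniformly random subset of known size.

For $\sigma\in\{+,-\}$, consider an unobserved cell with $b_C=\sigma h_C$. Let $e_\sigma$ be the probability that $f(X)\ne b_C$, and let $a_\sigma$ be the probability that $f(Z)=b_C$. Average both over the unobserved cells. Property 3 gives

$$a_+\le e_-+\delta/2,\qquad a_-\le e_++\delta/2.$$

The observed cells have total mass at most $T/N$. By property 2, the conditional expected risks satisfy

$$\mathbb ER_0(f)\ge(1-\beta)e_++\beta e_--\frac TN,$$

$$1-\mathbb ER_\epsilon(f)\le(1-\beta)e_-+\beta e_++\frac\delta2+\frac TN.$$

Since $\beta\le\frac12$,

$$(1-\beta)e_-+\beta e_+\le\frac{1-\beta}\beta\big(\beta e_-+(1-\beta)e_+\big).$$

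Combining these inequalities gives (2) with additive term $\delta/2+T/(\beta N)\le\delta$. After removing the conditioning, (2) holds on average over the random task and model. It is linear in the risks, so it holds for at least one of them. $\square$

### A.3 PROOF OF THEOREM 4

**Choice of experts.** A finite set $S\subset\mathbb R^d$ admits finitely many loss patterns on $S\times[c]$. For each $S$, fix a finite list of classifiers realizing all of them. Let $f_a$ be the first minimizer of $L_a$ in the list for $S=\{x\in\operatorname{supp}\mu:\psi(a-x)>0\}$. This choice is measurable in $a$. The experts appearing in $F(z)$ use only data within $\ell_\infty$ distance $2s$ of $z$, and hence only data in $B(z,\rho)$.

**Stability of the noise.** Write $\sqrt{\psi(t)}=\prod_i\chi(t_i)$. The function $\chi$ is Lipschitz, with

$$\int\chi^2=1,\qquad\int\chi\chi'=0,\qquad\int(\chi')^2=\frac{\pi^2}{4s^2}.$$

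The derivative of $\sqrt\psi$ along $z-x$ therefore has $L^2$ norm $\pi\|z-x\|_2/(2s)$. By Cauchy–Schwarz and integration along the segment from $x$ to $z$,

$$\mathrm{TV}\big(\psi(\cdot-x),\psi(\cdot-z)\big)\le\big\|\sqrt{\psi(\cdot-x)}-\sqrt{\psi(\cdot-z)}\big\|_{L^2}\le\frac{\pi d^{1/p}\|z-x\|_2}\rho.$$

For $z\in B(x,\epsilon)$ we have $\|z-x\|_2\le\epsilon d^{\max\{0,1/2-1/p\}}$, so this total variation is at most $\tau$.

**Average loss of the experts.** Define

$$e_0(x,y)=\int\psi(a-x)\,\mathbb I(f_a(x)\ne y)\,da,$$

$$e_1(x,y)=\int\psi(a-x)\,\mathbb I\big(\exists z\in B(x,\epsilon):f_a(z)\ne y\big)\,da.$$

The stability bound gives

$$1-F_y(x)=e_0(x,y),\qquad\sup_{z\in B(x,\epsilon)}\big(1-F_y(z)\big)\le e_1(x,y)+\tau.\tag{7}$$

Let $f^\star$ minimize $R^\lambda$ on $\mathcal D$. Since $\psi$ integrates to one and losses lie in $[0,1]$,

$$\mathbb E_{\mathcal D_g}\big[(1-\lambda)e_0+\lambda e_1\big]=\int L_a(f_a)\,da\le\int L_a(f^\star)\,da\le R^\lambda_\star+\Delta.\tag{8}$$

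**Part (a).** Draw $\omega$ uniformly from $(0,1)$, and set $f(z)=+1$ exactly when $F_{+1}(z)>\omega$. The clean error probability at $(x,y)$ is $e_0(x,y)$. By (7), an error anywhere in $B(x,\epsilon)$ requires $\omega\ge1-e_1-\tau$ when $y=+1$, and $\omega<e_1+\tau$ when $y=-1$. Each event has probability at most $e_1+\tau$. By (8), the expected combined risk on $\mathcal D_g$ is at most $R^\lambda_\star+\Delta+\lambda\tau$. Passing to $\mathcal D$ adds at most $\Delta$.

**Part (b).** If $f(z)\ne y$, then $F_y(z)\le\frac12$. By (7), a clean error implies $e_0\ge\frac12$, and an adversarial error implies $e_1\ge\frac14$. By (8), the combined risk on $\mathcal D_g$ is at most $4(R^\lambda_\star+\Delta)$. Passing to $\mathcal D$ completes the proof. $\square$

### A.4 PROOF OF THEOREM 5

The upper bound is Theorem 4(a) with $\Delta=0$. For the lower bound, assume $\lambda>0$ and rescale so that $\epsilon=1$. Apply Lemma 2 with

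$$\delta=\tfrac1{10},\qquad n=d,\qquad k=\lceil\rho\rceil,\qquad q=\lceil10^{11}k/\sqrt d\rceil.$$

Then $M$ is an absolute constant. Put $\eta=\delta^2/4$ and $\gamma=\lambda/(4qM)\le\frac14$.

Draw $b$ uniformly from $\{\pm1\}$, and let $\hat g$ be the prediction of (4). Define the task by taking $X$ uniform on $\Omega$ and

$$\mathbb P[Y=+1\mid X=x]=\tfrac12+\gamma\hat g(x).$$

Supply these probabilities, extended to $\mathbb R^d$ by the same formula, as the base model. The rule's output at $z$ is then a function of its seed and the view at $z$.

Let $S$ be the set of $x\in\Omega$ for which $f$ is not constant on $B(x,1)\cap\Omega$. Given $X=x$, the clean error is $\frac12-\gamma f(x)\hat g(x)\le\frac34$. The adversarial error is at least the clean error, and equals one on $S$. Comparing $f$ with the constant classifier $b$ gives

$$\mathbb E\big[R^\lambda(f)-R^\lambda_\star\big]\ge\gamma\,\mathbb E\big[(b-f(X))\hat g(X)\big]+\frac\lambda4\,\mathbb P[X\in S].$$

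Here and below we also average over the random task. Let $e=\mathbb P[f(X)\ne b]$. Lemma 2(a) bounds the right side from below by

$$\gamma(2e-4\eta)+\gamma qM\,\mathbb P[X\in S].\tag{9}$$

By Lemma 2(c), averaged over $b$, we have $\mathbb P[f(Z)=b]\le e+\delta$. Hence

$$\mathbb P[f(X)=b,\ f(Z)\ne b,\ G]\ge1-2e-\delta-\eta.$$

On this event the prediction changes along the path, so $Z^j\in S$ for some $j<q$. Given the task's hidden variables and the seed, $S$ is a fixed set. A union bound and Lemma 2(b) give

$$1-2e-\delta-\eta\le qM\,\mathbb P[X\in S].$$

Thus (9) is at least $\gamma(1-\delta-5\eta)\ge\lambda/(8qM)$, and some task has at least this expected excess risk. The bound $q\le1+2\cdot10^{11}\rho/\sqrt d$ completes the proof. $\square$

### A.5 PROOF OF THEOREM 6

We use the following theorem of Bhattacharyya et al. [2010]. There is an absolute constant $c_2\in(0,1]$ such that, for all $1\le e<L$, if $F:\mathbb F_2^L\to\mathbb F_2$ is at Hamming distance $t$ from the polynomials of degree at most $e$, then

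$$\mathbb P_H\Big[\sum_{s\in H}F(s)=1\Big]\ge c_2\min\{2^{e-L}t,1\},\tag{10}$$

where $H$ is a uniformly random affine subspace of dimension $e+1$.

It suffices to build a cell with the three properties listed in Appendix A.2. Apply Lemma 2 with $\delta/2$ in place of $\delta$, and with

$$q=1,\qquad k=\lceil8(\rho/\epsilon)^p/c_2\rceil,\qquad n=\big\lceil\big(10^6(2/\delta)^5k\big)^2\big\rceil.$$

**Encoding the grid.** For $0\le j\le m$, let $\chi(j)\in\mathbb F_2^m$ have ones in exactly its first $j$ positions, and let $\chi(m+j)$ be its complement. Hamming distance between these words equals cyclic distance in $\mathbb Z_{2m}$. Apply $\chi$ coordinatewise to $\Omega$.

Put $r=\lceil\log_2(m+1)\rceil$, and read $s\in\mathbb F_2^{nr}$ as $n$ integers $s_i\in\{0,\dots,2^r-1\}$. Define $E(s)\in(\mathbb F_2^m)^n$ by letting its $i$th block be the $s_i$th unit vector if $1\le s_i\le m$, and zero otherwise. Each coordinate of $E$ depends on $r$ bits, so it is a polynomial of degree at most $r$.

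Let $\mathcal P$ be the space of polynomial functions of degree at most $r$ on $\mathbb F_2^{nr}$. Its dual $\mathcal P^*$ is spanned by the evaluation maps $\mathrm{ev}_s$. For $\sigma\in\mathcal P^*$, let $|\sigma|$ be the least number of evaluation maps that sum to $\sigma$.

Applying $\sigma$ to the coordinates of $E$ defines a linear map $\Lambda:\mathcal P^*\to(\mathbb F_2^m)^n$ with $\Lambda(\mathrm{ev}_s)=E(s)$. This map is onto, since its image contains every unit vector. Each block of $\Lambda\sigma$ has at most $|\sigma|$ ones. Set

$$\widetilde\Omega=\Lambda^{-1}(\chi(\Omega)),\qquad\mathrm{pr}=\chi^{-1}\circ\Lambda:\widetilde\Omega\to\Omega.$$

The fibers of $\mathrm{pr}$ have equal size, and two facts follow from the definitions.

- **(i)** If $x,z\in\Omega$ and $\|x-z\|_\infty\le1$, then $\chi(x)+\chi(z)=E(s)$ for some $s$. Adding $\mathrm{ev}_s$ maps the fiber of $x$ bijectively onto the fiber of $z$.
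- **(ii)** If $\sigma,\sigma'\in\widetilde\Omega$ and $|\sigma+\sigma'|\le k$, then $\mathrm{pr}(\sigma)$ and $\mathrm{pr}(\sigma')$ are within cyclic distance $k$ in every coordinate.

**Embedding in $\mathbb R^d$.** Let $H$ be a uniformly random affine subspace of codimension $r$ in $\mathbb F_2^{nr}$. Its indicator $\mathbf 1_H$ lies in $\mathcal P$. Put $P(\sigma)=\mathbb P[\sigma(\mathbf 1_H)=1]$, so that $P(\mathrm{ev}_s)=2^{-r}$.

Write $\sigma=\sum_sF(s)\,\mathrm{ev}_s$. By Reed–Muller duality, the other representations of $\sigma$ are obtained exactly by adding to $F$ a polynomial of degree at most $nr-r-1$. The distance of $F$ from those polynomials is therefore $|\sigma|$, and (10) gives

$$P(\sigma)\ge c_2\min\{2^{-r-1}|\sigma|,1\}.$$

Draw $d$ independent subspaces $H_1,\dots,H_d$. For nonzero $\sigma$, the fraction of indices with $\sigma(\mathbf 1_{H_j})=1$ lies outside $[P(\sigma)/2,2P(\sigma)]$ with probability at most $2e^{-dP(\sigma)/8}$. By a union bound, some choice puts all of these fractions in their intervals, provided that

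$$d\ge16\,c_2^{-1}2^r(\dim\mathcal P+1).\tag{11}$$

We have $\dim\mathcal P\le(nr+1)^r$, $r=O(\log n)$, and $\log n=O\big(\log\frac{2\rho}{\delta\epsilon}\big)$. The right side of (11) is thus $\exp\big(O\big(\log^2\frac{2\rho}{\delta\epsilon}\big)\big)$. For a small enough $c_1$, the hypothesis of the theorem implies (11).

Fix such subspaces. Define $\iota(\sigma)=\kappa\,(\sigma(\mathbf 1_{H_j}))_{j\le d}\in\{0,\kappa\}^d$, where $\kappa^p2^{1-r}d=\epsilon^p$. Then

$$\|\iota(\sigma)-\iota(\sigma+\mathrm{ev}_s)\|_p\le\epsilon,\qquad\|\iota(\sigma)-\iota(\sigma')\|_p^p\ge\frac{c_2\epsilon^p}8\min\{|\sigma+\sigma'|,2^{r+1}\}.$$

In particular, $\iota$ is injective. Since $k\le m<2^r$, any pair with $|\sigma+\sigma'|>k$ is mapped to distance greater than $\rho$.

**The cell.** Take $\iota(\widetilde\Omega)$ as the cell. Let the base model equal $g(\mathrm{pr}(\sigma))$ at $\iota(\sigma)$, with $g$ as in (4), and zero elsewhere. Lift $X$ to a uniform point of its fiber, and move that point to the fiber of $Z$ using (i). Properties 1 and 2 follow from Lemma 2(a) and the first distance bound.

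Given $(X,Z)$ and the hidden variables, each lifted point is uniform in its fiber. By (ii), the second distance bound, and the periodicity of $g$, the model on the $\rho$-ball around a lifted point is determined by that point and the view at its projection. The two observations in property 3 are therefore obtained from the two views in Lemma 2(c) by the same randomized map. Total variation cannot increase under this map, so property 3 holds. The argument of Appendix A.2 now applies. $\square$
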